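\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Qad}{Q^{\mathrm{ad}}}
\newcommand{\Pad}{P_{\mathrm{ad}}}

\title[Meyers Singularities of Optimal States]{Meyers Singularities of Optimal States in the Coefficient Control of an Obstacle Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a tracking problem on a rectangle in which a symmetric matrix with eigenvalues in $[q_{\min},q_{\max}]$ acts as the coefficient of an obstacle problem and is penalized by its squared $L^2$ norm. Simon and Wollner showed that regularized optimal states converge, along subsequences, in $W^{1,s}$ for $s$ below a Meyers exponent. On a rectangle this exponent is $\hat s=2\Lambda/(\Lambda-1)$, where $\Lambda^2=q_{\max}/q_{\min}$. It is dictated by the worst admissible coefficient and makes no use of optimality.

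We prove that optimality yields no improvement if $\Lambda$ is at most an absolute constant $\Lambda_0>1$. There are a bounded load and a desired state in $L^2$ for which the global minimizer is unique, the objective grows quadratically on the whole feasible set, and the optimal state is not in $W^{1,\hat s}$. For $\Lambda\ge\Lambda_0$ we obtain the same conclusion with $\hat s$ replaced by a finite exponent independent of $\Lambda$.
\end{abstract}

\maketitle

\section{Introduction}

Control of a matrix coefficient with an $L^2$ Tikhonov term has been studied for elliptic equations in~\cite{DH} and for the obstacle problem in~\cite{Hehl,SW}. Since such controls are merely measurable, the analysis depends on the higher integrability of gradients due to Meyers~\cite{Meyers} and Gr\"oger~\cite{Groger}. Simon and Wollner~\cite[Theorem~4.4]{SW} use it to show that regularized optimal controls converge in every $L^s$ with $s<\infty$, while the states converge in $W^{1,s}$ for $s$ below the Meyers exponent. For a related problem, the same exponent determines the norms in which differentiability and convergence of algorithms are known, see~\cite{ABM}.

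In the plane, the best exponent for arbitrary symmetric coefficients is $\hat s=2\Lambda/(\Lambda-1)$ with $\Lambda^2=q_{\max}/q_{\min}$, see~\cite{Astala,AIS,LN}. It cannot be raised because of Meyers' example
\[
u=r^{1/\Lambda}\sin\theta,\qquad q=q_{\max}\,e_r\otimes e_r+q_{\min}\,e_\theta\otimes e_\theta .
\]
Sharp exponents are also known within the classes of isotropic and of two-phase coefficients, see, e.g.,~\cite{AFS,Faraco,NPP}. None of these examples is required to solve a control problem, and optimality is a serious restriction. By the projection formula of~\cite{DH}, the leading eigenvector of an optimal coefficient bisects the gradients of state and adjoint. For Meyers' pair, this would make the adjoint a function of $r^{-1/\Lambda}\sin\theta$. All level curves of that function run into the origin, so a continuous adjoint would be constant, and the formula would return $q_{\min}I$. One might therefore hope that optimal states are more regular.

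The contribution of this work is to show, on rectangles and for desired states in $L^2$, that this hope fails at small contrast. For $1<\Lambda\le\Lambda_0$, with an absolute constant $\Lambda_0$, we construct a unique global minimizer whose state is not in $W^{1,\hat s}$. Its regularized approximations converge in $W^{1,s}$ exactly for $s<\hat s$. For $\Lambda\ge\Lambda_0$ we do not determine the best exponent, but we bound it by an absolute constant. In both cases the singularity lies on a flat side of the domain, and the load vanishes near it. Interior singularities occur at every contrast as well, with an exponent that we do not optimize. We are not aware of an earlier example of a global minimizer of this problem whose state has an unbounded gradient.

As usual for manufactured solutions, we prescribe state and adjoint and read off the data. The main difficulty is global optimality. Criteria for it are available when the control acts in the right hand side, see~\cite{ADH}. Here the second order remainder contains the gradient of the state, and for the critical example it carries a weight outside the Muckenhoupt class $A_2$. We overcome this by comparing each competing gradient with a locally chosen multiple of the optimal one. The critical coefficient itself comes from a Beltrami equation of the form familiar from Teichm\"uller's extremal mappings.

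In Section~\ref{sec:problem}, we state the problem and recall the known estimate. In Section~\ref{sec:data}, we construct the data and reduce global optimality to one inequality. Section~\ref{sec:small} contains the critical example, and Section~\ref{sec:all} treats arbitrary contrast. Finally, in Section~\ref{sec:limit}, we draw the conclusions for the regularization of~\cite{SW}.

\section{The Control Problem and the Meyers Exponent}\label{sec:problem}

Let $\Omega\subset\R^2$ be an open rectangle, and let $\alpha>0$, $\psi<0$ and $0<q_{\min}<q_{\max}$ be arbitrary numbers. For data $f\in L^\infty(\Omega)$ and $u_d\in L^2(\Omega)$, the problem of~\cite{SW} reads
\begin{equation}\label{P}\tag{$\mathrm{P_{VI}}$}
\begin{aligned}
\min\;&J(q,u)=\tfrac12\|u-u_d\|^2+\tfrac\alpha2\|q\|^2\\
\text{s.t. }&(q\nabla u,\nabla(v-u))\ge(f,v-u)\quad\forall v\in K,\qquad u\in K,\quad q\in\Qad .
\end{aligned}
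\end{equation}
Here $K=\{v\in H^1_0(\Omega):v\ge\psi\}$, and $\Qad$ consists of the measurable symmetric matrix fields with eigenvalues in $[q_{\min},q_{\max}]$. The state is characterized by
\begin{equation}\label{eq:compl}
-\nabla\cdot(q\nabla u)=f+\lambda,\qquad u\ge\psi,\qquad\lambda\ge0,\qquad\lambda(u-\psi)=0,
\end{equation}
and the Lewy--Stampacchia inequality gives $\lambda\le\max(-f,0)$, see~\cite[Chapter~5]{Rodrigues}.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for $L^2(\Omega)$ norms and products. For matrices, $|A|$ and $A:B$ are the Frobenius norm and product, and $|A|_{\rm op}$ is the operator norm. The projection $\Pad$ onto the admissible matrices symmetrizes its argument and truncates the eigenvalues. We identify $\R^2$ with $\mathbb C$, denote the disc of radius $r$ about $0$ by $B_r$ and its upper half by $B_r^+$, and put
\[
\Lambda=\sqrt{q_{\max}/q_{\min}},\qquad k=\frac{\Lambda-1}{\Lambda+1},\qquad\hat s=1+\frac1k=\frac{2\Lambda}{\Lambda-1}.
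\]

\begin{remark}
Replacing $(q,f,\alpha)$ by $(cq,cf,\alpha/c^2)$ changes neither the states nor $J$. A similarity of $\Omega$ only rescales $f$ and $J$. We may thus normalize $q_{\min}$ freely. Except in Proposition~\ref{prop:interior}, we assume $B_3^+\subset\Omega\subset\{x_2>0\}$.
\end{remark}

The following estimate is known. We recall how it follows from~\cite{AIS}.

\begin{proposition}\label{prop:known}
Let $2\le s<\hat s$. Then $\|\nabla u\|_{L^s(\Omega)}\le C\|\nabla\cdot(q\nabla u)\|$ for all $q\in\Qad$ and $u\in H^1_0(\Omega)$, with $C$ independent of $q$ and $u$.
\end{proposition}

\begin{proof}
Normalize $q_{\min}q_{\max}=1$. Odd reflections extend $u$ to a solution of $-\nabla\cdot(q\nabla u)=g$ on a rectangle containing $\overline\Omega$, with the same eigenvalue bounds. Let $z$ be the Newton potential with $\Delta z=g$. Then $q\nabla u+\nabla z=-i\nabla v$ for a real $v\in H^1$ of mean zero, and $\Psi=u+iv$ satisfies
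\[
2\bar\partial\Psi=(I-q)\nabla u-\nabla z,\qquad2\overline{\partial\Psi}=(I+q)\nabla u+\nabla z .
\]
Hence $|\bar\partial\Psi|\le k|\partial\Psi|+|\nabla z|$. After multiplication by a cutoff function, $\Psi$ solves $\bar\partial\Psi=\nu\,\partial\Psi+h$ with compactly supported $\nu$ and $h$, where $|\nu|\le k$ and $\|h\|_{L^s}\le C\|g\|$. By~\cite{AIS}, the operator $I-\nu S$, with $S$ the Beurling transform, is invertible on $L^s(\mathbb C)$ for $1+k<s<1+1/k$, uniformly in $\nu$. The $L^s$ solution of $(I-\nu S)\phi=h$ has compact support, so it coincides with the $L^2$ solution $\bar\partial\Psi$.
\end{proof}

Our examples will be feasible pairs $(\bar q,\bar u)$ with
\begin{equation}\label{eq:growth}
J(q,u)\ge J(\bar q,\bar u)+\frac\alpha4\|q-\bar q\|^2\qquad\text{for all feasible }(q,u).
\end{equation}
Such a pair is the only global minimizer of~\eqref{P}.

\section{The Construction of the Data}\label{sec:data}

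All examples are built from a model state $u_1$ and a model adjoint $p_1$.

\begin{assumption}\label{ass}
The functions $u_1,p_1\in H^1_0(\Omega)$ are nonnegative and vanish near a closed disc $\overline{B(x_0,2r_0)}\subset\Omega$. They coincide outside an open set $\Omega_*\subset\Omega$ that is disjoint from this disc. For some $N>0$, the control
\[
\bar q=\Pad\Big(\frac N\alpha\nabla u_1\otimes\nabla p_1\Big)
\]
satisfies $\nabla\cdot(\bar q\nabla u_1)\in L^\infty(\Omega)$ and $\nabla\cdot(\bar q\nabla p_1)\in L^2(\Omega)$.
\end{assumption}

We use the spare disc to make the obstacle active. Let $\mathcal C=\overline{B(x_0,r_0)}$, and choose $\chi_0\in C_c^\infty(B(x_0,2r_0);[0,1])$ with $\{\chi_0=1\}=\mathcal C$. Put $u_0=\psi\chi_0$ and $p_0=\chi_0\operatorname{dist}(\cdot,\mathcal C)$. For $L>0$ and $\kappa=N/L^2$, define
\begin{equation}\label{eq:data}
\begin{aligned}
\bar u&=Lu_1+u_0,&\bar\lambda&=\mathbf 1_{\mathcal C},&f&=-\nabla\cdot(\bar q\nabla\bar u)-\bar\lambda,\\
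\bar p&=\kappa(Lp_1+p_0),&\bar\mu&=\kappa q_{\min}\mathcal H^1|_{\partial\mathcal C},&u_d&=\bar u+\nabla\cdot(\bar q\nabla\bar p)-\bar\mu .
\end{aligned}
\end{equation}
On the spare disc $\bar q=q_{\min}I$, and $\Delta p_0$ is the arc length measure $\mathcal H^1|_{\partial\mathcal C}$ plus a bounded function. Thus $f\in L^\infty(\Omega)$ and $u_d\in L^2(\Omega)$. By~\eqref{eq:compl}, the pair $(\bar q,\bar u)$ is feasible, with contact set $\mathcal C$. The signs of $\bar p$ and $\bar\mu$ are those of strong stationarity in the sense of~\cite{MP}.

For any feasible pair $(q,u)$, we set
\begin{gather*}
A=q-\bar q,\qquad w=\frac{u-\bar u}L,\qquad F=\frac{A\nabla u}L,\\
\Sigma=\bar q\nabla w+F=q\nabla w+\frac{A\nabla\bar u}L,\qquad\ell=\frac\alpha N\,\bar q:A-F\cdot\nabla p_1 .
\end{gather*}

\begin{lemma}\label{lem:reduction}
Let Assumption~\ref{ass} hold and let $L$ be sufficiently large. Then the following is true for every feasible pair.
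\begin{enumerate}
\item[(a)] We have $\nabla\cdot\Sigma=0$ in each open set on which $f=0$. If $v\in H^1_0(\Omega)$ is pointwise a nonnegative multiple of $w$, then $(\Sigma,\nabla v)\le0$.
\item[(b)] We have $J(q,u)-J(\bar q,\bar u)\ge\frac\alpha4\|A\|^2+\frac{L^2}2\|w\|^2+N\mathcal E$, where
\[
\mathcal E=\int_{\Omega_*}\Big(\frac\alpha{4N}|A|^2+\ell\Big)-\int_{\Omega\setminus\Omega_*}\Sigma\cdot\nabla w .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:compl}, $-L\nabla\cdot\Sigma=\lambda-\bar\lambda$ and $(\lambda-\bar\lambda)w\le0$. Both multipliers vanish where $f=0$. This proves (a).

For (b), the definition of $u_d$ gives
\begin{align*}
(\bar u-u_d,u-\bar u)&=L(\Sigma-F,\nabla\bar p)+\langle\bar\mu,u-\bar u\rangle\\
&=(\lambda,\bar p)-L(F,\nabla\bar p)+\langle\bar\mu,u-\psi\rangle\ge-L(F,\nabla\bar p).
\end{align*}
Therefore
\[
J(q,u)-J(\bar q,\bar u)\ge\frac{L^2}2\|w\|^2+\frac\alpha2\|A\|^2+\int_\Omega\big(\alpha\bar q:A-A\nabla u\cdot\nabla\bar p\big).
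\]
On $\Omega_*$ the last integrand equals $N\ell$. Let $C_0=\sup(|\nabla u_0|+|\nabla p_0|)$, and take $L$ so large that $\kappa C_0^2\le\alpha q_{\min}$. Then $\bar q=\Pad(\nabla\bar u\otimes\nabla\bar p/\alpha)$ on all of $\Omega$, and so
\begin{equation}\label{eq:proj}
\alpha\bar q:A-A\nabla\bar u\cdot\nabla\bar p\ge0 .
\end{equation}
Outside $\Omega_*$ we have $|\kappa\nabla\bar u-\nabla\bar p|\le\kappa C_0$. There, \eqref{eq:proj} and Young's inequality yield
\begin{align*}
\alpha\bar q:A-A\nabla u\cdot\nabla\bar p+N\Sigma\cdot\nabla w&\ge Nq\nabla w\cdot\nabla w+LA\nabla w\cdot(\kappa\nabla\bar u-\nabla\bar p)\\
&\ge-\frac{\kappa C_0^2}{4q_{\min}}|A|^2\ge-\frac\alpha4|A|^2 .\qedhere
\end{align*}
\end{proof}

\section{The Critical Example for Small Contrast}\label{sec:small}

In this section, we normalize $q_{\min}=1/\Lambda$ and $q_{\max}=\Lambda$, and put
\[
d=\Lambda-\frac1\Lambda,\qquad\varepsilon=\Lambda-1,\qquad\beta=\frac{3\varepsilon}2,\qquad\eta=\frac\varepsilon{30},\qquad b=\frac{1+\beta+\eta}{1-\eta}.
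\]
We assume that $\varepsilon$ is below an absolute constant, which will be decreased finitely many times. In particular $\varepsilon\le1/5$, so that $b\le7/5$ and $\beta+3\eta\le2/5$. The constants $c$, $C$ and those implied by $\lesssim$ and $\approx$ are absolute. Dependence on $\Lambda$ is marked by a subscript.

We work in an auxiliary variable $y=\rho e^{i\theta}$, in which the state will be $y_2$ and the operator will be the Laplacian. Meyers' coefficient then corresponds to the adjoint $(\rho/\sin\theta)^b$, which is infinite on the axis. We cut it off in a cusp around the axis.

Let $\hat\rho$ be a fixed smooth nondecreasing function of $\rho$, equal to $\rho$ for $\rho\le1/2$ and to $1$ for $\rho\ge1$. Let $\Phi$ be the odd function with
\[
\Phi(t)=t\ \text{ on }[0,1],\qquad\Phi(t)=2-|t-2|^{7/4}\ \text{ on }[\tfrac32,\tfrac52],\qquad\Phi(t)=t^{-b}\ \text{ on }[3,\infty),
\]
where neighboring formulas are joined by convex combinations with fixed smooth monotone cutoff functions. Its only critical points are $\pm2$, and for $t\ge0$
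\begin{equation}\label{eq:Phi}
\Phi\approx\frac t{(1+t)^{b+1}},\qquad|\Phi'|\approx\frac{\min(1,|t-2|^{3/4})}{(1+t)^{b+1}},\qquad|\Phi''|\lesssim1+|t-2|^{-1/4}.
\end{equation}
The power $7/4$ makes both $|\Phi''|^2$ and $1/|\Phi'|$ locally integrable. We define
\[
\delta=\hat\rho^{\,\eta},\qquad t=\frac{\sin\theta}\delta,\qquad P=\hat\rho^{\,\beta}\rho\,\delta\,\Phi(t),\qquad D=|y_2|+\rho\delta,
\]
together with the weights
\[
\omega_0=\hat\rho^{\,\beta+3\eta},\qquad\omega_1=\frac{\hat\rho^{\,\beta}}{(1+|t|)^{b+1}}=\hat\rho^{\,b-1}\Big(\frac\rho D\Big)^{b+1},\qquad m=|\sin\theta|+\min\big(1,||t|-2|^{3/4}\big).
\]
The function $P$ is odd in $y_2$, nonnegative for $y_2\ge0$, and equal to $y_2$ for $\rho\ge1$. For small $\varepsilon$ we have $|\nabla(\rho\delta)|\le2\delta$. Hence $D$ is $3$-Lipschitz, and $|y_2|\le D\le2\rho$.

\begin{lemma}\label{lem:P}
The function $P$ has the following properties.
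\begin{enumerate}
\item[(a)] Where $|t|\ge3$, we have $i\nabla P/|\nabla P|=e^{2i\theta}$.
\item[(b)] We have $|\nabla P|\approx\omega_1m$ and $2|\nabla P|\ge|\nabla P|+\partial_2P\gtrsim\omega_0$.
\item[(c)] The $C^{3/4}$ seminorm of $\nabla P/|\nabla P|$ on $B(y,\rho/2)$ is $\lesssim(\delta^5\rho)^{-3/4}$.
\item[(d)] We have $P\in H^2_{\rm loc}(\R^2\setminus\{0\})$, and $\int_0^{2\pi}|\Delta P|^2\,d\theta\lesssim\rho^{2\beta-2\eta-2}$ if $\delta\le1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry, we may assume $t\ge0$ in (a) and (b). If $t\ge2$, then $\delta\le1/2$ and thus $\hat\rho=\rho$. For $t\ge3$, the choice of $b$ gives $P=(\rho/\sin\theta)^b$. Then $\nabla P=-ie^{2i\theta}bP/y_2$, which is (a).

With the bounded function $\varsigma=\rho\hat\rho'/\hat\rho$, we compute
\begin{equation}\label{eq:gradP}
\partial_\rho P=\hat\rho^{\,\beta}\delta\big((1+(\beta+\eta)\varsigma)\Phi-\eta\varsigma\,t\Phi'\big),\qquad\rho^{-1}\partial_\theta P=\hat\rho^{\,\beta}\Phi'\cos\theta .
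\end{equation}
Since $|t\Phi'|\lesssim\Phi$ and $\eta$ is small, \eqref{eq:Phi} shows that $\partial_\rho P\approx\omega_1\sin\theta$ and $|\nabla P|\approx\omega_1m$. For $t\le1$ we have $P=\hat\rho^{\,\beta}y_2$, and so $\partial_2P\ge\hat\rho^{\,\beta}$. For $1\le t\le1/\delta$, both $e_2$ and $\nabla P$ have nonnegative radial components, whence
\[
|\nabla P|+\partial_2P=\frac{|\nabla P|}2\Big|e_2+\frac{\nabla P}{|\nabla P|}\Big|^2\ge\frac{(\partial_\rho P)^2}{2|\nabla P|}\gtrsim\hat\rho^{\,\beta}\delta^2t^{1-b}\ge\hat\rho^{\,\beta}\delta^3=\omega_0 .
\]
This proves (b).

The functions $\Phi$, $\Phi'$ and $t\Phi'$ are bounded in $C^{3/4}(\R)$, and $|\nabla t|\lesssim(\delta\rho)^{-1}$. By~\eqref{eq:gradP}, the seminorm of $\nabla P$ on $B(y,\rho/2)$ is $\lesssim\hat\rho^{\,\beta}(\delta\rho)^{-3/4}$. Dividing by $|\nabla P|\gtrsim\hat\rho^{\,\beta}\delta^3$ gives (c).

Finally, $|\nabla^2P|\lesssim\hat\rho^{\,\beta}(\delta\rho)^{-1}(1+||t|-2|^{-1/4})$. This is locally square integrable away from $0$, because $\partial_\rho t\ne0$ on $\{|t|=2\}$. If $\delta\le1/4$, then $\int_0^{2\pi}||t|-2|^{-1/2}\,d\theta\lesssim1$, and (d) follows.
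\end{proof}

To return to the variable $x$, we use three classical facts about the Beltrami equation $\bar\partial X=\nu\,\partial X$ with $|\nu|\le k$.
\begin{itemize}
\item There is a unique quasiconformal solution $X:\mathbb C\to\mathbb C$ fixing $0$ and $1$. These normalized solutions form a compact family, and $|y|^\Lambda\lesssim_\Lambda|X(y)|\lesssim_\Lambda1$ on $B_1$, see~\cite[Chapters~3 and~5]{AIM}.
\item Where $\nu$ is of class $C^{3/4}$, the map $X$ is a $C^{1,3/4}$ diffeomorphism obeying interior Schauder estimates. It is smooth where $\nu$ is smooth, see~\cite[Chapter~15]{AIM}.
\item If a quasiconformal map $G$ of $\mathbb C$ fixes $0$ and its Beltrami coefficient $\nu_G$ satisfies $\int_{B_1}|\nu_G|\,|z|^{-2}\,dz<\infty$, then $G(z)/z$ has a finite nonzero limit at $0$. This is the Teichm\"uller--Wittich--Belinski\u{\i} theorem, see~\cite[Chapter~V, \S6]{LV}.
\end{itemize}
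From now on, $X$ is the normalized solution for
\[
\nu=ik\,\frac{\nabla P}{|\nabla P|},
\]
multiplied by a positive constant so that $X(B_6)\subset B_2$. Its Jacobi matrix is denoted by $X'$. Since $\nu(\bar y)=\overline{\nu(y)}$, the map $X$ commutes with conjugation and preserves the upper half plane.

\begin{lemma}\label{lem:X}
On $B_6\setminus\{0\}$ we have
\[
|X|\approx_\Lambda\rho^\Lambda\qquad\text{and}\qquad\hat\rho^{\,\varepsilon+5\eta}\lesssim_\Lambda|X'|_{\rm op}\lesssim_\Lambda\hat\rho^{\,\varepsilon-5\eta}.
\]
\end{lemma}

\begin{proof}
The map $Z(y)=y|y|^{\Lambda-1}$ has Beltrami coefficient $ke^{2i\theta}$. By Lemma~\ref{lem:P}(a), the coefficient of $X\circ Z^{-1}$ vanishes in $B_1$ outside the set $\{|\sin\arg z|<3|z|^{\eta/\Lambda}\}$. The function $|z|^{-2}$ is integrable over this set, so the third fact gives the first claim.

For the second, fix $y$ and let $\varrho=\delta^5\rho/2$. By Lemma~\ref{lem:P}(c), the normalized maps
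\[
z\mapsto\frac{X(y+\varrho z)-X(y)}{X(y+\varrho)-X(y)}
\]
have Beltrami coefficients bounded in $C^{3/4}(B_1)$, uniformly in $y$. By the first two facts, they are precompact in $C^1(\overline{B_{1/2}})$, and every limit has a nonzero derivative at $0$. Thus $\varrho\,|X'(y)|_{\rm op}\approx_\Lambda|X(y+\varrho)-X(y)|$. The first fact, applied to $z\mapsto1-X(y-zy)/X(y)$, gives
\[
(\varrho/\rho)^\Lambda|X(y)|\lesssim_\Lambda|X(y+\varrho)-X(y)|\lesssim_\Lambda|X(y)|.
\]
Since $\Lambda\le2$, the claim follows.
\end{proof}

Fix $\chi\in C_c^\infty(B_6;[0,1])$ with $\chi=1$ on $B_5$, and define on $\Omega$
\[
u_1=(\chi y_2)\circ X^{-1},\qquad p_1=(\chi P)\circ X^{-1},\qquad\Omega_*=X(B_5^+).
\]
The gradient of $P$ is bounded, and $X$ changes Dirichlet integrals by a factor of at most $\Lambda$. Hence $u_1,p_1\in H^1_0(\Omega)$ and $\|\nabla u_1\|\lesssim1$. Functions of $y$ are also regarded as functions of $x=X(y)$.

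\begin{lemma}\label{lem:seed}
There is $N>0$ such that Assumption~\ref{ass} holds, and on $\Omega_*$ we have
\[
\bar q=\frac{X'X'^{\top}}{\det X'},\qquad f=0,\qquad\alpha\det X'\le N\omega_0 .
\]
Moreover, at each point of $\Omega_*$ there is an orthonormal basis $n_1,n_2$ in which, with $\sigma=|\nabla P|$,
\begin{equation}\label{eq:frame}
\bar q=\operatorname{diag}(\Lambda,1/\Lambda),\quad\nabla u_1=(\xi_1,\xi_2),\quad\nabla p_1=\sigma(\xi_1,-\xi_2),\quad N\sigma\xi_1^2\ge4\alpha\Lambda .
\end{equation}
\end{lemma}

\begin{proof}
Write $\nu=ka^2$ with $|a|=1$. Put $n_1=a\,\partial X/|\partial X|$ and $n_2=in_1$. Then
\[
X'a=(1+k)|\partial X|\,n_1,\qquad X'(ia)=(1-k)|\partial X|\,n_2 .
\]
The reflection $v\mapsto a^2\bar v$ in the line spanned by $a$ sends $e_2$ to $\nabla P/|\nabla P|$. Applying $X'^{-\top}$ to $e_2$ and $\nabla P$ therefore gives the stated form of the gradients, with
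\[
\sigma\xi_1^2=\frac{\sigma\,(a\cdot e_2)^2}{|X'|_{\rm op}^2}=\frac{|\nabla P|+\partial_2P}{2|X'|_{\rm op}^2}.
\]
Since $2\varepsilon-10\eta\ge\beta+3\eta$, Lemma~\ref{lem:X} yields $\Lambda\det X'=|X'|_{\rm op}^2\lesssim_\Lambda\omega_0$. By Lemma~\ref{lem:P}(b), both inequalities involving $N$ hold once $N$ is large. The symmetric part of $\nabla u_1\otimes\nabla p_1$ is $\sigma\operatorname{diag}(\xi_1^2,-\xi_2^2)$. Its projection then gives $\bar q=\operatorname{diag}(\Lambda,1/\Lambda)=X'X'^{\top}/\det X'$.

Consequently, $\nabla\cdot(\bar q\nabla u_1)=0$ and $\nabla\cdot(\bar q\nabla p_1)=\Delta P/\det X'$ in $\Omega_*$. The squared $L^2(\Omega_*)$ norm of the latter is $\int_{B_5^+}|\Delta P|^2/\det X'\,dy$. By Lemmas~\ref{lem:P}(d) and~\ref{lem:X}, this is finite because $2\beta-12\eta-2\varepsilon=3\varepsilon/5>0$. Outside $X(B_2)$, the function $u_1=p_1$ is smooth up to the boundary. There $\bar q$ is Lipschitz, and both divergences are bounded.
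\end{proof}

We fix this $N$ and turn to global optimality. The first step is a pointwise inequality, in which the gradient of a competitor may be compared with any positive multiple of $\nabla u_1$.

\begin{lemma}\label{lem:pointwise}
At almost every point of $\Omega_*$ and for every number $H>0$,
\[
\ell\ge\frac\sigma H\Big(\frac{|F|^2}{16d}-3d\,|\nabla w-(H-1)\nabla u_1|^2\Big)-\frac{\alpha\Lambda d}N\,\mathbf 1_{\{H<1/2\}} .
\]
\end{lemma}

\begin{proof}
Let $E=\nabla w-(H-1)\nabla u_1$, so that $F=HA\nabla u_1+AE$. In the basis~\eqref{eq:frame},
\[
\ell=\Big(H\sigma\xi_1^2-\frac{\alpha\Lambda}N\Big)(-A_{11})+\Big(H\sigma\xi_2^2+\frac\alpha{N\Lambda}\Big)A_{22}-E\cdot A\nabla p_1 .
\]
The matrices $\Lambda I-q$ and $q-I/\Lambda$ have eigenvalues in $[0,d]$. Hence $|An_1|^2\le-dA_{11}$, $|An_2|^2\le dA_{22}$ and $|A|_{\rm op}\le d$. Put $S^2=\xi_1^2|An_1|^2+\xi_2^2|An_2|^2$. Then $|A\nabla u_1|$ and $|A\nabla p_1|/\sigma$ are at most $\sqrt2\,S$.

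If $H\ge1/2$, then $\alpha\Lambda/N\le H\sigma\xi_1^2/2$. Otherwise we use $A_{11}\ge-d$. In both cases,
\[
\ell+\frac{\alpha\Lambda d}N\mathbf 1_{\{H<1/2\}}\ge\frac{H\sigma}{2d}S^2-\sqrt2\,\sigma S|E|\ge\frac\sigma H\Big(\frac{H^2S^2}{4d}-2d|E|^2\Big).
\]
It remains to insert $|F|^2\le4H^2S^2+2d^2|E|^2$.
\end{proof}

We will choose $H$ as a local mean of the competitor's normal derivative. For $y,z\ne0$, let
\[
\mathcal B_y=B\big((y_1,0),D(y)\big),\qquad R=R(y,z)=|y-z|+D(y)+D(z).
\]
A Campanato-type iteration shows that this mean is positive and varies slowly.

\begin{lemma}\label{lem:H}
Let $U\in H^1(B_5)$ be odd in $y_2$, and let $\nabla\cdot(\nabla U+\mathcal F)=0$ in $B_5$. Assume $|\mathcal F|\le|\nabla U|/500$ and $\|\nabla U-e_2\|_{L^2(B_5)}\le1/500$. Define $H(y)$ as the mean of $\partial_2U$ over $\mathcal B_y$ if $|y|<1$, and $H(y)=1$ otherwise. Then $H>0$, $H\approx1$ outside $B_{1/2}$, $\int_{B_5}|\nabla U|^2/H<\infty$, and
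\begin{equation}\label{eq:H}
\frac{H(z)}{H(y)}\lesssim\Big(\frac R{D(y)}\Big)^{1/10}\Big(\frac R{D(z)}\Big)^{1/10}.
\end{equation}
\end{lemma}

\begin{proof}
Let $a\in[-1,1]$, $0<r\le4$ and $B=B((a,0),r)$. By oddness, the mean of $\nabla U$ over $B$ has the form $h(a,r)e_2$. Let $E(a,r)$ be the root mean square of $\nabla U-h(a,r)e_2$ over $B$. We claim that $h>0$ and $E\le h/100$.

For $r>2$, this follows from $E\le1/500$ and $|h-1|\le1/500$. Suppose it holds for $(a,r)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:step}
|h(a',r')-h(a,r)|\le\frac{h(a,r)}{50}\qquad\text{if }B((a',0),r')\subset B\text{ and }r'\ge r/2 .
\end{equation}
Let $v$ be harmonic in $B$ with $v-U\in H^1_0(B)$. Then $\|\nabla(U-v)\|_{L^2(B)}\le\|\mathcal F\|_{L^2(B)}$. The harmonic field $\nabla v-h(a,r)e_2$ has mean zero, so it vanishes at the center. Its root mean square is at most $E(a,r)$ on $B$, and hence at most $E(a,r)/2$ on the concentric disc of half the radius. Thus
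\[
E(a,r/2)\le\tfrac12E(a,r)+\tfrac2{500}\big(h(a,r)+E(a,r)\big)\le0.0098\,h(a,r)\le\tfrac1{100}h(a,r/2),
\]
and the claim follows by induction.

Iterating~\eqref{eq:step} gives $(h(a,r')/h(a,r))^{\pm1}\lesssim(r/r')^{1/10}$ for $r'\le r$. It also gives $h(a,r)\approx h(a',r)$ for $|a-a'|\le r\le2$. For $y,z\in B_1$, we obtain~\eqref{eq:H} by passing through the radius $\min(R,2)$. Moreover, $H^{\pm1}\lesssim D^{-1/10}$ in $B_1$. This settles the remaining cases of~\eqref{eq:H}, in which $R\ge1$, and shows that $H\approx1$ outside $B_{1/2}$. Finally, $1/H\lesssim\hat\rho^{-1/5}$ and $\int_{B_r}|\nabla U|^2\lesssim r^{2-1/5}$, which gives the integrability.
\end{proof}

Near the axis, the weight $|\nabla P|$ grows like $D^{-b-1}$, which is too fast for a weighted Calder\'on--Zygmund estimate. Subtracting the local mean gains one power of $D$ in the kernel, and this suffices.

\begin{lemma}\label{lem:weighted}
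Let $H>0$ satisfy~\eqref{eq:H}. Let $V\in H^1(\R^2)$ and $G\in L^2(\R^2;\R^2)$ have compact support, with $\Delta V=\nabla\cdot G$. Let $M(y)$ be the mean of $\nabla V$ over $\mathcal B_y$. Then
\[
\int_{\R^2}\frac{|\nabla P|}H|\nabla V-M|^2+\int_{\R^2}\frac{\omega_0}H|M|^2\lesssim\int_{\R^2}\frac{|\nabla P|}H|G|^2 .
\]
\end{lemma}

\begin{proof}
Since $D$ is $3$-Lipschitz, we can cover $\R^2\setminus\{0\}$ by discs $Q_i=B(y^i,D(y^i)/20)$ whose doubles $2Q_i$ have bounded overlap. For $j=0,1$, let $T_j$ be the integral operator with kernel $D(y)^jR^{-2-j}$.

First, we derive pointwise bounds. We have $\nabla V=\mathcal RG$, where $\mathcal R=\nabla\Delta^{-1}\nabla\cdot$ has the kernel $\mathcal K=(2\pi)^{-1}\nabla^2\log|\cdot|$. By the formula for the Newton potential of a disc, the map $G\mapsto M(y)$ has the kernel $\mathcal K((y_1,0)-z)$ for $z\notin\mathcal B_y$ and $I/(2|\mathcal B_y|)$ for $z\in\mathcal B_y$. This kernel is $O(R^{-2})$. For $y\in Q_i$ and $z\notin2Q_i$, it differs from $\mathcal K(y-z)$ by $O(D(y)R^{-3})$. Indeed, this follows from the mean value theorem if $|y-z|\ge4D(y)$, and otherwise $|y-z|\approx D(y)\approx R$. Hence
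\begin{equation}\label{eq:split}
|M|\lesssim T_0|G|,\qquad|\nabla V-M|\lesssim|\mathcal R(\mathbf 1_{2Q_i}G)|+T_1|G|\quad\text{on }Q_i .
\end{equation}

Secondly, we show that $T_j$ is bounded on $L^2(\omega_j/H)$. Since $D\le2\rho$,
\[
\frac{\rho(y)}{\rho(z)}\le1+\frac{2|y-z|}{D(z)}\le\frac{2R}{D(z)} .
\]
Up to a constant, the same bound holds for $\hat\rho\approx\min(\rho,1)$. Thus
\[
\frac{\omega_1(y)}{\omega_1(z)}\lesssim\Big(\frac R{D(y)}\Big)^{b+1}\Big(\frac R{D(z)}\Big)^{b-1},\qquad\frac{\omega_0(y)}{\omega_0(z)}\lesssim\Big(\frac R{D(z)}\Big)^{2/5}.
\]
With~\eqref{eq:H} and $b\le7/5$, we get
\begin{equation}\label{eq:ratio}
\frac{(\omega_j/H)(y)}{(\omega_j/H)(z)}\lesssim\Big(\frac R{D(y)}\Big)^{2j+1/2}\Big(\frac R{D(z)}\Big)^{1/2}.
\end{equation}
After conjugation with $(\omega_j/H)^{1/2}$, the kernel of $T_j$ is therefore at most a constant times
\[
(D(y)D(z))^{-1/4}R^{-3/2}\le|y_2z_2|^{-1/4}\big(|y_1-z_1|+|y_2|+|z_2|\big)^{-3/2}.
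\]
The symmetric kernel on the right maps $|z_2|^{-1/2}$ to a finite multiple of $|y_2|^{-1/2}$. By Schur's test, it is bounded on $L^2(\R^2)$. As $\omega_0\lesssim|\nabla P|$, this proves the estimate for the second integral.

Thirdly, we consider the factor $m$ in $|\nabla P|\approx\omega_1m$. We claim that on $2Q_i$ it is comparable to an $A_2(\R^2)$ weight of bounded characteristic, and that the mean of $1/m$ over $Q_i$ is bounded. Since $m\le2$, this is clear if $m\ge1/100$ on $2Q_i$. Otherwise, take $z\in2Q_i$ with $m(z)<1/100$ and, by symmetry, $z_2\ge0$. Then $|t(z)-2|<1/100$ and $\delta(z)<1/100$, and
\[
z_2=\frac{t(z)}{1+t(z)}D(z)\ge0.46\,D(y^i).
\]
The diameter of $2Q_i$ is $0.2\,D(y^i)$. On this disc we thus have $y_2\approx\rho\delta\approx D(z)$ and $\delta\le1/50$, and so
\[
m\approx\delta(z)+\big(|y_2-2\rho\delta|/D(z)\big)^{3/4}.
\]
The function $2\rho\delta$ is $\frac12$-Lipschitz on $2Q_i$. Let $\phi$ be a $\frac12$-Lipschitz extension to $\R^2$. The right hand side is then the pullback of a weight $c_1+c_2|y_2|^{3/4}$ under the bi-Lipschitz map $y\mapsto(y_1,y_2-\phi(y))$. These weights lie in $A_2$ uniformly in $c_1,c_2>0$, and $|y_2|^{-3/4}$ is locally integrable. This proves the claim.

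Finally, we estimate the two terms in~\eqref{eq:split}. By~\eqref{eq:ratio}, $\omega_1/H$ is comparable to a constant on each $2Q_i$. By~\cite{CF}, $\mathcal R$ is bounded on $L^2$ with any $A_2$ weight, with a norm controlled by the characteristic. Hence
\[
\sum_i\int_{Q_i}\frac{\omega_1m}H|\mathcal R(\mathbf 1_{2Q_i}G)|^2\lesssim\sum_i\int_{2Q_i}\frac{\omega_1m}H|G|^2\lesssim\int\frac{\omega_1m}H|G|^2 .
\]
Let $g_i$ be the mean of $|G|$ over $Q_i$, and let $\tilde G=\sum_ig_i\mathbf 1_{Q_i}$. The kernel of $T_1$ changes by a bounded factor as $z$ ranges over one disc $Q_i$, so $T_1|G|\lesssim T_1\tilde G$. By the Cauchy--Schwarz inequality and the claim, $|Q_i|g_i^2\lesssim\int_{Q_i}m|G|^2$. Therefore
\[
\int\frac{\omega_1m}H(T_1|G|)^2\lesssim\int\frac{\omega_1}H\tilde G^2\lesssim\int\frac{\omega_1m}H|G|^2 .\qedhere
\]
\end{proof}

We can now show that the Meyers exponent is attained by a global minimizer.

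\begin{theorem}\label{thm:small}
There is an absolute constant $\Lambda_0\in(1,2]$ with the following property. If $1<\Lambda\le\Lambda_0$, then there are $f\in L^\infty(\Omega)$, $u_d\in L^2(\Omega)$ and a feasible pair $(\bar q,\bar u)$ of~\eqref{P} such that~\eqref{eq:growth} holds and
\[
\bar u\notin W^{1,\hat s}(\Omega),\qquad\hat s=\frac{2\Lambda}{\Lambda-1}.
\]
\end{theorem}

\begin{proof}
We use the data~\eqref{eq:data} with $L\ge\|\nabla u_0\|$ large. For small $\rho$, we have $\bar u(X(i\rho))=L\rho$ and $|X(i\rho)|\approx_\Lambda\rho^\Lambda$. If $\nabla\bar u$ were in $L^{\hat s}$, Morrey's inequality on shrinking half discs would give $\bar u(x)=o(|x|^{1-2/\hat s})=o(|x|^{1/\Lambda})$ as $x\to0$. This is a contradiction, so it remains to prove~\eqref{eq:growth}.

Let $(q,u)$ be feasible. Lemma~\ref{lem:reduction}(a) with $v=w$ gives
\begin{equation}\label{eq:energy}
\|\nabla w\|\le\Lambda d\,\|\nabla\bar u\|/L\lesssim d .
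\end{equation}
On $B_5^+$, put $W=w\circ X$ and $\mathcal F=(\det X')\,X'^{-1}(F\circ X)$. By Lemma~\ref{lem:seed},
\[
\int_{\Omega_*}\Sigma\cdot\nabla v\,dx=\int_{B_5^+}(\nabla W+\mathcal F)\cdot\nabla(v\circ X)\,dy\qquad\forall v\in H^1_0(\Omega).
\]
Moreover, $|F|^2dx\approx|\mathcal F|^2dy$ and $|\mathcal F|\le\Lambda d\,|e_2+\nabla W|$. Extend $W$ and $\mathcal F_1$ oddly and $\mathcal F_2$ evenly in $y_2$. Since $f=0$ in $\Omega_*$, we obtain $\nabla\cdot(\nabla W+\mathcal F)=0$ in $B_5$. For small $\varepsilon$, \eqref{eq:energy} shows that Lemma~\ref{lem:H} applies to $U=y_2+W$. With the resulting function $H$, define the finite quantities
\[
I_1=\int_{B_5}\frac{|\nabla P|}H|\mathcal F|^2,\qquad I_2=\int_{B_5\setminus B_1}|\nabla W|^2,\qquad I_3=\int_{B_5\setminus B_{1/2}}W^2 .
\]
Note that $|\nabla P|/H\approx1$ outside $B_{1/2}$.

First, we estimate the contribution of $\Omega_*$ to $\mathcal E$. Let $\chi_1\in C_c^\infty(B_4)$ be radial with $\chi_1=1$ on $B_3$. Then $V=\chi_1W$ satisfies
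\[
\Delta V=\nabla\cdot(W\nabla\chi_1-\chi_1\mathcal F)+\nabla\chi_1\cdot(\nabla W+\mathcal F).
\]
The last term is odd in $y_2$ and so has mean zero. Solving a Neumann problem on $B_4\setminus\overline{B_3}$, we write it as the divergence of a field that vanishes outside this annulus and whose $L^2$ norm it controls. Thus $\Delta V=\nabla\cdot G$ with $\int|\nabla P|\,|G|^2/H\lesssim I_1+I_2+I_3$. For $y\in B_1$ we have $\mathcal B_y\subset B_3$, and hence $M(y)=(H(y)-1)e_2$. Lemma~\ref{lem:weighted}, together with $H=1$ outside $B_1$, gives
\[
\int_{B_5}\frac{|\nabla P|}H|\nabla W-(H-1)e_2|^2+\int_{B_5}\frac{\omega_0}H(H-1)^2\lesssim I_1+I_2+I_3 .
\]
By Lemma~\ref{lem:seed}, $\frac\alpha N\det X'\,\mathbf 1_{\{H<1/2\}}\le2\omega_0(H-1)^2/H$. Integrating the inequality of Lemma~\ref{lem:pointwise} and changing variables, we conclude that
\begin{equation}\label{eq:inner}
\int_{\Omega_*}\ell\ge\frac cd\,I_1-Cd\,(I_1+I_2+I_3).
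\end{equation}

Secondly, let $\zeta$ be a fixed smooth radial function of $y$ with $\zeta=0$ on $B_{1/2}$ and $\zeta=1$ outside $B_1$. Lemma~\ref{lem:reduction}(a) with $v=\zeta^2w$ and Young's inequality give
\begin{equation}\label{eq:outer}
-\int_{\Omega\setminus\Omega_*}\Sigma\cdot\nabla w\ge\int_{B_5^+}(\nabla W+\mathcal F)\cdot\nabla(\zeta^2W)\ge\frac14I_2-C(I_1+I_3).
\end{equation}

The constants in~\eqref{eq:inner} and~\eqref{eq:outer} are absolute. If $d$ is below an absolute constant, adding the two inequalities yields $\mathcal E\ge-CI_3$. This fixes $\Lambda_0$. By Lemma~\ref{lem:X}, $I_3\lesssim_\Lambda\|w\|^2$, so $\mathcal E\ge-C_\Lambda\|w\|^2$ with $C_\Lambda$ independent of $L$ and $q$. For $L^2\ge2NC_\Lambda$, Lemma~\ref{lem:reduction}(b) gives~\eqref{eq:growth}.
\end{proof}

\section{Singular Minimizers for Arbitrary Contrast}\label{sec:all}

Enlarging $q_{\max}$ admits new competitors, so Theorem~\ref{thm:small} does not carry over to larger contrast. We therefore construct a weaker singularity near which the upper bound is inactive. In this section $q_{\min}=1$ and $r=|x|$. We fix $\tau\in(1,2]$ with $\tau^2\le q_{\max}$, and constants may depend on $\tau$ only.

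\begin{lemma}\label{lem:ode}
For every sufficiently small $\varepsilon>0$ there are nonnegative functions $\tilde u,\tilde p$ on $\{x_2\ge0\}$ that are $C^2$ away from $0$, vanish on the axis, and equal $x_2$ for $r\ge1$. On $B_{1/2}^+$ they are homogeneous of degrees $1-\varepsilon$ and $1+\varepsilon$, respectively, and satisfy
\[
\nabla\cdot\big(\Pad(\tau\nabla\tilde u\otimes\nabla\tilde p)\nabla\tilde u\big)=0 .
\]
On $B_1^+$, we have $\nabla\tilde u=r^{-\varepsilon}(e_2+O(\varepsilon))$ and $\nabla\tilde p=r^{\varepsilon}(e_2+O(\varepsilon))$.
\end{lemma}

\begin{proof}
For $\xi,\zeta$ near $e_2$, the symmetric part of $\tau\xi\otimes\zeta$ has the eigenvalues $\frac\tau2(\xi\cdot\zeta\pm|\xi||\zeta|)$. The smaller one is nonpositive. The larger one lies in $(1,\tau^2)$, and its eigenvector bisects $\xi$ and $\zeta$. Hence
\[
S(\xi,\zeta):=\Pad(\tau\xi\otimes\zeta)\xi=\xi+\frac12\Big(\frac\tau2\big(\xi\cdot\zeta+|\xi||\zeta|\big)-1\Big)\Big(\xi+\frac{|\xi|}{|\zeta|}\zeta\Big).
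\]
This map is smooth and independent of $q_{\max}$. Its derivative at $(e_2,e_2)$ is
\[
(\dot\xi,\dot\zeta)\mapsto\Big(\frac{\tau+1}2\dot\xi_1+\frac{\tau-1}2\dot\zeta_1,\ 2\tau\dot\xi_2+\tau\dot\zeta_2\Big).
\]
Let $Y=\{U\in C^2[0,\pi]:U(0)=U(\pi)=0\}$. For $U,V\in Y$, the functions $r^{1-\varepsilon}U(\theta)$ and $r^{1+\varepsilon}V(\theta)$ have gradients $r^{-\varepsilon}\xi(\theta)$ and $r^\varepsilon\zeta(\theta)$. The required equation becomes
\[
\mathcal N(\varepsilon,U,V):=(1-\varepsilon)\,S(\xi,\zeta)\cdot e_r+\frac d{d\theta}\big(S(\xi,\zeta)\cdot e_\theta\big)=0 .
\]
The map $\mathcal N$ is continuously differentiable from a neighborhood of $(0,\sin,\sin)$ in $\R\times Y^2$ to $C[0,\pi]$, and it vanishes at that point. Since $\nabla^2(rU)=r^{-1}(U''+U)\,e_\theta\otimes e_\theta$, its derivative there with respect to $(U,V)$ is
\[
(\dot U,\dot V)\mapsto a_1(\dot U''+\dot U)+a_2(\dot V''+\dot V),
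\]
where
\[
a_1=\tfrac{\tau+1}2\sin^2\theta+2\tau\cos^2\theta,\qquad a_2=\tfrac{\tau-1}2\sin^2\theta+\tau\cos^2\theta .
\]
The ranges of the two summands are the hyperplanes $\{g:\int_0^\pi g\sin\theta/a_j\,d\theta=0\}$. They differ, because $a_1/a_2$ is not constant for $\tau\ne3$. The derivative is thus surjective. It becomes an isomorphism when $\dot U$ is restricted to a closed complement of $\sin$ and $\dot V$ to a suitable line.

The implicit function theorem provides solutions $U,V=\sin+O(\varepsilon)$ in $Y$, which are nonnegative for small $\varepsilon$. We join both homogeneous functions to $x_2$ by a fixed radial cutoff function in $1/2\le r\le1$.
\end{proof}

To obtain optimality uniformly in $q_{\max}$, we use a nonlinear test function.

\begin{theorem}\label{thm:all}
There is an absolute constant $s_0<\infty$ with the following property. If $\Lambda\ge\Lambda_0$, then there are $f\in L^\infty(\Omega)$, $u_d\in L^2(\Omega)$ and a feasible pair $(\bar q,\bar u)$ of~\eqref{P} such that~\eqref{eq:growth} holds and $\bar u\notin W^{1,s_0}(\Omega)$.
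\end{theorem}

\begin{proof}
Take $\tau=\Lambda_0$, $N=\alpha\tau$ and $\Omega_*=B_1^+$. Let $u_1=\chi\tilde u$ and $p_1=\chi\tilde p$, where $\chi\in C_c^\infty(B_2;[0,1])$ equals $1$ on $B_1$. The control $\bar q$ is Lipschitz away from $0$ and homogeneous of degree $0$ in $B_{1/2}^+$. There $\nabla\cdot(\bar q\nabla u_1)=0$ and $\nabla\cdot(\bar q\nabla p_1)=O(r^{\varepsilon-1})$, so Assumption~\ref{ass} holds. We use the data~\eqref{eq:data}. Then $\nabla\bar u\notin L^{2/\varepsilon}$. By Lemma~\ref{lem:reduction}(b), it suffices to prove $\mathcal E\ge0$ for some $\varepsilon>0$ depending only on $\tau$.

Let $\varepsilon'=2\varepsilon/(1-\varepsilon)\le1/2$ and
\[
v=w\,\min\big(1,\max(r^{1-\varepsilon},|w|)\big)^{\varepsilon'} .
\]
This is a Lipschitz function of $(x,w)$ that vanishes with $w$, so $v\in H^1_0(\Omega)$. Outside $B_1$ we have $v=w$. Lemma~\ref{lem:reduction}(a) and~\eqref{eq:proj} give
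\begin{equation}\label{eq:Theta}
\mathcal E\ge\int_{\Omega_*}\Big(\frac18|A|^2+\Theta\Big),\qquad\Theta=\Sigma\cdot\nabla v-A\nabla w\cdot\nabla p_1 .
\end{equation}
On $\Omega_*$, put $g=r^\varepsilon|\nabla w|$ and $z=r^{\varepsilon-1}|w|$. There $|\bar q|\lesssim1$, and thus $|q|\lesssim1+|A|$. We claim that
\begin{equation}\label{eq:claim}
\Theta\ge\tfrac12g^2-C\varepsilon\,(|A|^2+g^2+z^2).
\end{equation}

Where $z\le1$, we have $v=r^{2\varepsilon}w$, and therefore
\begin{equation}\label{eq:case1}
\begin{aligned}
\Theta&=r^{2\varepsilon}q\nabla w\cdot\nabla w+A\nabla w\cdot(r^{2\varepsilon}\nabla u_1-\nabla p_1)+w\,\Sigma\cdot\nabla r^{2\varepsilon}\\
&\ge g^2-C\varepsilon\big(|A|g+z|A|+zg+z|A|g\big).
\end{aligned}
\end{equation}
As $z\le1$, this implies~\eqref{eq:claim}.

Where $z>1$, we have $\nabla v=\vartheta r^{2\varepsilon}\nabla w$ with $1\le\vartheta\le(1+\varepsilon')z^{\varepsilon'}\le1+3\varepsilon'z^{1/2}$. The vector $E=\vartheta r^{2\varepsilon}\nabla u_1-\nabla p_1$ thus satisfies $|E|\lesssim\varepsilon r^\varepsilon z^{1/2}$. Since $q^{-1/2}A=q^{1/2}-q^{-1/2}\bar q$, we also have $|q^{-1/2}A|^2\lesssim1+|A|$. Hence
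\[
\Theta=\vartheta r^{2\varepsilon}q\nabla w\cdot\nabla w+A\nabla w\cdot E\ge\tfrac12g^2-\tfrac12r^{-2\varepsilon}|q^{-1/2}AE|^2\ge\tfrac12g^2-C\varepsilon^2(1+|A|)z .
\]
As $z>1$, this again implies~\eqref{eq:claim}.

Finally, $w$ vanishes on the axis, so Wirtinger's inequality on half circles gives $\int_{\Omega_*}z^2\le\int_{\Omega_*}g^2$. By~\eqref{eq:Theta} and~\eqref{eq:claim}, $\mathcal E\ge0$ for a small $\varepsilon$ that is independent of $q_{\max}$. We put $s_0=2/\varepsilon$.
\end{proof}

If the exponent may depend on the contrast, the singularity can be moved away from the boundary.

\begin{proposition}\label{prop:interior}
For every $\Lambda>1$ there are $\varepsilon>0$, a point $x_*\in\Omega$, data $f\in L^\infty(\Omega)$ and $u_d\in L^2(\Omega)$, and a feasible pair satisfying~\eqref{eq:growth}, such that $|\nabla\bar u|$ is comparable to $|x-x_*|^{-\varepsilon}$ near $x_*$.
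\end{proposition}

\begin{proof}
Choose coordinates with $x_*=0$ and $B_3\subset\Omega$. Let $\tau=\min(\Lambda,2)$, $N=\alpha\tau$ and $\Omega_*=B_1$. Extend $\tilde u$ and $\tilde p$ oddly in $x_2$, and put $u_1=\chi(3+\tilde u)$ and $p_1=\chi(3+\tilde p)$, with $\chi$ as before. These functions are nonnegative and $C^{1,1}$ away from $0$. Their fluxes are $O(r^{-\varepsilon})$, so the origin does not contribute to the divergences, and Assumption~\ref{ass} holds.

Inequality~\eqref{eq:Theta} is valid for $v=\phi w$ with $\phi=\min(2r,1)^{2\varepsilon}$. On $B_1$ we have $\phi=r^{2\varepsilon}(1+O(\varepsilon))$. The gradient of $\phi$ is radial and vanishes outside $B_{1/2}$, and $\Sigma$ is divergence free in $B_{1/2}$. In $\int w\,\Sigma\cdot\nabla\phi$, we may therefore subtract from $w$ its mean $w_r$ over the circle of radius $r$.

With $z=r^{\varepsilon-1}|w-w_r|$, the lower bound in~\eqref{eq:case1} then holds after integration over $B_1$, up to a further term $C\varepsilon g^2$. Now $z|A|g\le2q_{\max}zg$, and $\int_{B_1}z^2\le\int_{B_1}g^2$ by Wirtinger's inequality on circles. Hence $\mathcal E\ge0$ if $\varepsilon$ is small in terms of $\Lambda$.
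\end{proof}

\section{Limits of the Regularization}\label{sec:limit}

Let $s^*$ be the supremum of all $s$ such that, for all $f\in L^\infty(\Omega)$ and $u_d\in L^2(\Omega)$, every globally optimal state of~\eqref{P} lies in $W^{1,s}(\Omega)$.

\begin{theorem}
For every rectangle $\Omega$ and all $\alpha>0$ and $\psi<0$,
\[
s^*=\frac{2\Lambda}{\Lambda-1}\quad\text{if }1<\Lambda\le\Lambda_0,\qquad\frac{2\Lambda}{\Lambda-1}\le s^*\le s_0\quad\text{if }\Lambda\ge\Lambda_0 .
\]
In the first case, the supremum is not attained.
\end{theorem}

\begin{proof}
The lower bounds follow from~\eqref{eq:compl} and Proposition~\ref{prop:known}. The remaining statements are Theorems~\ref{thm:small} and~\ref{thm:all}.
\end{proof}

The regularized problem of~\cite{SW} replaces the variational inequality by
\[
-\nabla\cdot(q\nabla u)=f+\gamma\,{\max}_\gamma(\psi-u),
\]
where ${\max}_\gamma$ is a smoothing of the positive part that vanishes on $(-\infty,0]$ and satisfies~\cite[Assumption~3.1]{SW}. Let $(\bar q_\gamma,\bar u_\gamma)$ be global minimizers, and put $\bar\lambda_\gamma=\gamma\,{\max}_\gamma(\psi-\bar u_\gamma)$. The adjoint $\bar p_\gamma\in H^1_0(\Omega)$ and the multiplier $\bar\mu_\gamma$ are given by
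\[
-\nabla\cdot(\bar q_\gamma\nabla\bar p_\gamma)=\bar u_\gamma-u_d-\bar\mu_\gamma,\qquad\bar\mu_\gamma=\gamma\,{\max}_\gamma'(\psi-\bar u_\gamma)\,\bar p_\gamma .
\]
We use the following results of~\cite{SW}.
\begin{itemize}
\item We have $\|\nabla\cdot(\bar q_\gamma\nabla\bar u_\gamma)\|\le\|f\|$, and $\bar p_\gamma$ is bounded in $H^1_0(\Omega)$ (Lemmas~3.5 and~3.12 there).
\item Every sequence $\gamma\to\infty$ has a subsequence along which $(\bar q_\gamma,\bar u_\gamma)$ converges in $L^2\times H^1_0$ to a global minimizer of~\eqref{P}, and $\bar\lambda_\gamma$ converges weakly in $L^2$ to its multiplier (Lemma~4.1 and Theorems~4.3 and~4.4 there).
\item We have $(\bar\lambda_\gamma,|\bar p_\gamma|)\to0$ (proof of Corollary~4.8 there).
\end{itemize}

\begin{corollary}
Let $1<\Lambda\le\Lambda_0$ and $s\ge2$. For the data of Theorem~\ref{thm:small}, we have $\bar u_\gamma\to\bar u$ in $W^{1,s}(\Omega)$ if $s<\hat s$, and $\|\nabla\bar u_\gamma\|_{L^s(\Omega)}\to\infty$ if $s\ge\hat s$. For $\Lambda\ge\Lambda_0$ and the data of Theorem~\ref{thm:all}, we have $\|\nabla\bar u_\gamma\|_{L^{s_0}(\Omega)}\to\infty$.
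\end{corollary}

\begin{proof}
Since the minimizer is unique, the whole family converges in $H^1_0(\Omega)$. Proposition~\ref{prop:known} and interpolation give convergence for $s<\hat s$. A subsequence bounded in $W^{1,\hat s}(\Omega)$, respectively $W^{1,s_0}(\Omega)$, would place $\bar u$ in that space.
\end{proof}

The same data also restrict the convergence of the multipliers. That multipliers in obstacle control can be measures is familiar from control in the right hand side.

\begin{corollary}
For the data of Theorem~\ref{thm:small} or~\ref{thm:all}, $\bar\mu_\gamma$ converges weakly in $H^{-1}(\Omega)$ to the singular measure $\bar\mu$ in~\eqref{eq:data}. No subsequence converges weakly in $L^1(\Omega)$.
\end{corollary}

\begin{proof}
Let $p^*$ be a weak accumulation point of $\bar p_\gamma$ in $H^1_0(\Omega)$. Then $(\bar\lambda,|p^*|)=0$, so $p^*=0$ on $\mathcal C$. By Proposition~\ref{prop:known}, $\bar u_\gamma\to\bar u$ uniformly. Thus $\bar\mu_\gamma$ eventually vanishes on each compact subset of $\Omega\setminus\mathcal C$. It follows that $p^*-\bar p\in H^1_0(\Omega\setminus\mathcal C)$ solves $\nabla\cdot(\bar q\nabla(p^*-\bar p))=0$ in $\Omega\setminus\mathcal C$, and so $p^*=\bar p$. Passing to the limit in the adjoint equation gives $\bar\mu_\gamma\rightharpoonup\bar\mu$, and $\bar\mu$ is not an integrable function.
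\end{proof}

The weak $L^s$ convergence of $\bar\mu_\gamma$ stated in~\cite[Corollary~4.8]{SW} must therefore be replaced by a weaker notion, such as weak convergence in $H^{-1}(\Omega)$.

\begin{remark}
We have not computed $\Lambda_0$ or $s_0$, and we do not know whether $s^*=\hat s$ for large contrast. The examples use the full class $u_d\in L^2(\Omega)$, and we make no claim for bounded desired states. The gradient singularities lie away from the contact set, so they are caused by the control and not by the obstacle.
\end{remark}

\end{document}
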